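\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\st}{st}
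\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[Semidefinite Representations of Pareto Values]
{Semidefinite Representations of Pareto Values for Nonconvex Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie and Yang described the weakly Pareto values of a multi-objective
problem by the boundary of a semidefinite representable set, when the
problem is given by SOS-convex polynomials. This paper gives semidefinite
representations when the polynomials are not convex. First, we show that
their conclusion holds if the feasible set is a convex body with linearly
independent active constraint gradients and the objectives are convex on
that body. The constraints need not be concave, and the boundary may have
corners and zero curvature. Second, we treat arbitrary polynomials. The
squared distance to the convex hull of the epigraph set becomes
semidefinite representable after adding $\eps\|v\|^2$. Moreover, one
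semidefinite representable set determines all weakly Pareto values and
gives the squared distance to the nonconvex boundary of the epigraph set
within a factor $1-\eps$ at every point. Both statements hold for all
$0<\eps<1$ and can fail for $\eps=0$. The results follow from a sum of
squares theorem for finite rank kernels that are comparable to the square
of a metric.
\end{abstract}

\maketitle

\section{Introduction}

A multi-objective optimization problem (MOP) asks for the best trade-offs
among several objectives. We study the MOP
\begin{equation}\label{mop}
\left\{\begin{array}{rl}
\min & f(x):=(f_1(x),\ldots,f_m(x))\\
\mathit{s.t.} & c_i(x)=0\ (i\in\mathcal E),\\
 & c_j(x)\ge0\ (j\in\mathcal I),
\end{array}\right.
\end{equation}
given by finitely many real polynomials in $x\in\re^n$. Its feasible set
$K$ is assumed nonempty.

\begin{definition}
A vector $v\in f(K)$ is a \emph{weakly Pareto value} (WPV) if no $x\in K$
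has $f_i(x)<v_i$ for all $i$. The \emph{epigraph set} of \eqref{mop} is
$\cU:=f(K)+\re^m_+$.
\end{definition}

Since $\inte(\cU)=f(K)+\inte(\re^m_+)$, the WPVs are the points of $f(K)$
on the boundary $\partial\cU$. So one wants a description of $\cU$ that
fits semidefinite programming.

\begin{definition}
A set is \emph{semidefinite representable} (SDr) if it is a linear image
of the solution set of a linear matrix inequality. A function is SDr if
its epigraph is.
\end{definition}

Nie and Yang \cite[Theorem~3.2]{NY} expressed the interior of
$\conv(\cU)$ by the moment cone of $K$. That cone has no semidefinite
description in general. They obtained one in the following case
\cite[Theorem~3.3]{NY}: if $\mathcal E=\emptyset$, $K$ has nonempty
interior, and all $f_i$ and $-c_j$ are SOS-convex, then $\inte(\cU)$ is
SDr and the WPVs are the points of $f(K)$ on the boundary of its closure.
Here SOS-convex means that the Hessian equals $Q(x)^TQ(x)$ for a matrix
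polynomial $Q$.

Moment relaxations were used to compute Pareto points of convex polynomial
MOPs in \cite{LSJ} and to approximate nonconvex Pareto curves in
\cite{MHL}. Exact representations have mostly been studied for convex
sets. Helton and Nie \cite{HN09,HN10} proved that a compact convex $K$ is
SDr if each constraint is SOS-concave or defines a nonsingular, positively
curved piece of the boundary; see also \cite{Las}. Their work leaves open
the cases of zero curvature and of singular points. Scheiderer \cite{Sch25}
proved that convex semialgebraic bodies with $C^\infty$ boundary of positive
curvature are even second-order cone representable. He also showed that all
convex semialgebraic sets in the plane are SDr \cite{Sch18a}, and that this
fails in high dimension \cite{Sch18b}. This leads to two questions.

\begin{itemize}
\item Suppose \eqref{mop} is a convex problem, but the polynomials
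describing it are not convex. Is $\cU$ still SDr?
\item For arbitrary polynomials, what can a single SDr set tell about
$\conv(\cU)$ and about the WPVs?
\end{itemize}

\subsection*{Contributions}

Section~\ref{sc:convex} concerns the first question. Suppose $K$ is convex
and each $f_i$ is convex on $K$. Theorem~\ref{th:convex} shows that $\cU$
and its interior are SDr whenever $K$ is. It also shows that $K$ is SDr if
it is a convex body whose constraints satisfy a first order condition,
which is weaker than linear independence of the active gradients. No
concavity or curvature is assumed. Under this condition, the zero curvature
case of Helton and Nie is therefore settled, with corners allowed. The
theorem contains the representability statement of \cite[Theorem~3.3]{NY}.

Section~\ref{sc:general} concerns the second question and makes no
assumption on the polynomials. By Theorem~\ref{th:general}, the function
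$\dist(v,\conv(\cU))^2+\eps\|v\|^2$ is always SDr. Its gradient gives all
boundary points of $\conv(\cU)$, together with their weights. The theorem
also gives an SDr set whose boundary determines all WPVs, including those
missed by linear scalarization. Linear optimization over this set returns
$\dist(v,\partial\cU)^2$ within a factor $1-\eps$, for all $v\in\re^m$.
Neither statement extends to $\eps=0$.

Both sections rest on Theorem~\ref{th:sos}: a semialgebraic kernel of finite
rank is a sum of squares as soon as it is comparable to the square of a
semialgebraic pseudometric. It is stated in Section~\ref{sc:pre} and proved
in Appendix~\ref{sc:app}. The representations use semialgebraic functions
in place of monomials. Unlike the one in \cite{NY}, they are not explicit,
and we do not bound their size. Section~\ref{sc:con} lists open questions.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
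The symbols $\cl$, $\inte$ and $\conv$ denote closure, interior and convex
hull. Norms and $\dist$ are Euclidean, and $e_i$ is the $i$th unit vector.
For nonnegative functions, $a\lesssim b$ means $a\le Cb$ with a real
constant $C$. We call $a,b$ \emph{comparable}, written $a\asymp b$, if
$a\lesssim b\lesssim a$. A pseudometric is a metric that may vanish at
distinct points. We refer to \cite{BCR} for semialgebraic geometry.

\subsection{Semidefinite representable sets}
SDr sets are preserved by finite intersections, products, sums, affine
images and affine preimages. They are also preserved by closures
\cite{GN}, conic hulls, and convex hulls of finite unions \cite{HN09,NS}.
Balls and open orthants are SDr.

\subsection{Kernels and sums of squares}

\begin{definition}
Let $X,Y$ be semialgebraic sets. A \emph{kernel} on $X\times Y$ is a finite
sum $\theta(x,y)=\sum_i a_i(x)b_i(y)$, where the $a_i,b_i$ are
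semialgebraic functions, possibly discontinuous. It is \emph{SOS} if it is
a finite sum of squares of kernels.
\end{definition}

Multiplying by indicator functions shows that a kernel is SOS if it is SOS
on each block of finite semialgebraic partitions of $X$ and $Y$.

\begin{theorem}\label{th:sos}
Let $d$ be a semialgebraic pseudometric on a semialgebraic set $S$, and let
$p:X\to S$, $q:Y\to S$ be semialgebraic maps. Every kernel on $X\times Y$
with
\[
\theta(x,y)\asymp d\big(p(x),q(y)\big)^2
\]
is SOS.
\end{theorem}

Taking for $S$ two points, we see in particular that every kernel
$\theta\asymp1$ is SOS. Representations come from the following form of
the factorization principle of Yannakakis and Gouveia--Parrilo--Thomas
\cite{GPT}.

\begin{lemma}\label{lm:lift}
(i) Suppose $\theta(x,y)=\ell_y(h(x))$ is an SOS kernel, where
$h:X\to\re^N$ and each $\ell_y$ is affine. Then there is an SDr set
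$Z\supseteq h(X)$ on which all $\ell_y$ are nonnegative.

(ii) Let $S$ be SDr and let $g,\zeta$ be semialgebraic on $S$. If the
kernel $g(x)-g(y)-\zeta(y)^T(x-y)$ is SOS on $S\times S$, then the epigraph
of $g$ over $S$ is SDr.
\end{lemma}

\begin{proof}
(i) Collect the functions of $x$ occurring in the squares into a vector
$a(x)$. Then $\theta(x,y)=a(x)^TB(y)a(x)$ with $B(y)\succeq0$. Put
\[
Z:=\{z:\ \exists\,M\succeq0\ \text{ with }\
\ell_y(z)=\operatorname{trace}(B(y)M)\ \text{ for all } y\in Y\}.
\]
The equations are affine in $(z,M)$, so finitely many of them suffice and
$Z$ is SDr. The choice $M=a(x)a(x)^T$ shows $h(x)\in Z$.

(ii) Apply (i) with $h(x)=(x,g(x))$. If $(x,z)\in Z$ and $x\in S$, then
$\ell_x(x,z)=z-g(x)\ge0$. So the epigraph is
$\big(Z\cap(S\times\re)\big)+\{0\}\times\re_+$.
\end{proof}

\section{Convex problems with nonconvex polynomials}\label{sc:convex}

We use the following condition on the inequality constraints.
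\begin{itemize}
\item[(CQ)] If $u\in K$ and $c_j(u)=0$, then $\nabla c_j(u)\neq0$, and
either $\nabla c_j(u)$ is not a nonnegative combination of the other active
gradients at $u$, or the set $\{c_j\ge0\}$ is convex near $u$.
\end{itemize}
It holds if the active gradients are linearly independent at each point of
$K$. In particular, it holds if the constraints are nonsingular in the
sense of \cite{NY}.

\begin{theorem}\label{th:convex}
Assume $K$ is convex, each $f_i$ is convex on $K$, and one of the following
holds:
\begin{itemize}
\item[(i)] $\mathcal E=\emptyset$, $K$ is compact with nonempty interior,
and {\rm (CQ)} holds;
\item[(ii)] $K$ is SDr;
\item[(iii)] the $c_i$ $(i\in\mathcal E)$ are affine and the $c_j$
$(j\in\mathcal I)$ are concave.
\end{itemize}
Then $K$, $\cU$ and $\inte(\cU)$ are SDr. A vector $v\in f(K)$ is a WPV if
and only if it lies on the boundary of $\cl(\inte(\cU))$.
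\end{theorem}

\subsection{Bregman kernels}
For a $C^2$ function $g$, denote
\[
D_g(x,y):=g(x)-g(y)-\nabla g(y)^T(x-y).
\]
Let $T:=\conv\{0,e_1,e_2\}\subseteq\re^2$. To three points $a,x,y$ we attach
the function
\begin{equation}\label{eq:G}
G(s):=D_g\big(a+s_1(x-a)+s_2(y-a),\,a\big),\qquad s\in T.
\end{equation}
It is classical that $D_g$ is a quasi-distance for convex functions of
finite type \cite{BNW}. We need the stronger fact that $\sqrt{D_g}$ is
comparable to a pseudometric.

\begin{lemma}\label{lm:breg}
Let $S$ be semialgebraic, and let $g$ be semialgebraic and $C^2$ near
$\conv(S)$, with $D:=D_g\ge0$ on $S\times S$. Suppose there is $C$ such
that, for all $a,x,y\in S$,
\begin{align}
\|\nabla^2G\|&\le C\max\{D(x,a),D(y,a)\}\quad\text{on } T,\label{eq:B1}\\
\nabla^2G&\succeq-C\,D(x,y)\,I\quad\text{on the edge } [e_2,e_1].\label{eq:B2}
\end{align}
Then $D$ is SOS on $S\times S$.
\end{lemma}

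\begin{proof}
The value of $D$ at two of the points $a,x,y$ is the value of $D_G$ at the
corresponding vertices of $T$. By Taylor's formula and \eqref{eq:B1}, it is
$\lesssim\max\{D(x,a),D(y,a)\}$. The case $y=a$ gives $D(a,x)\asymp D(x,a)$
on $S\times S$. Hence, with $\mu:=D(a,x)+D(a,y)$, we have
$\|\nabla^2G\|\lesssim\mu$ and $D(x,y)\lesssim\mu$.

Put $u:=e_1-e_2$ and $H:=\int_0^1\nabla^2G(e_2+su)\,ds$. Then
\begin{align*}
u^THu&=D(x,y)+D(y,x),\\
u^THe_1&=(\nabla g(x)-\nabla g(y))^T(x-a)=D(a,x)-D(a,y)+D(x,y).
\end{align*}
The Cauchy--Schwarz inequality for $H+CD(x,y)I\succeq0$ gives
\[
|D(a,x)-D(a,y)|\lesssim\sqrt{\mu D(x,y)}+D(x,y)\lesssim\sqrt{\mu D(x,y)}.
\]
Therefore the semialgebraic pseudometric
\[
d(x,y):=\sup_{a\in S}\big|\sqrt{D(a,x)}-\sqrt{D(a,y)}\big|
\]
satisfies $d^2\lesssim D$. The choice $a=x$ gives $d^2\ge D$. So
Theorem~\ref{th:sos} applies.
\end{proof}

\begin{proposition}\label{pr:poly}
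If a polynomial $g$ is convex on an SDr set $S$, then its epigraph over $S$
is SDr.
\end{proposition}

\begin{proof}
For $a,x,y\in S$, the polynomial $G$ is convex on $T$ and
$0\le G\le\max\{G(e_1),G(e_2)\}$ there. So \eqref{eq:B2} holds, and
\eqref{eq:B1} follows from the equivalence of norms on bivariate
polynomials of degree at most $\deg(g)$. Apply Lemmas~\ref{lm:breg} and
\ref{lm:lift}(ii).
\end{proof}

\subsection{Corners of the feasible set}
Near a corner, $K$ is the epigraph of a maximum of analytic functions. Each
of them is known to be locally convex only where it attains the maximum,
and that region need not be convex. We first replace the equivalence of
norms by a standard argument with the Bautin ideal (cf.~\cite{FY}).

\begin{lemma}\label{lm:bautin}
If $g$ is analytic near $0$, then $\max_T\|\nabla^2G\|\lesssim\max_T|G|$
for all $a,x,y$ in some neighborhood of $0$.
\end{lemma}

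\begin{proof}
For $w=(a,u_1,u_2)$ and $s$ near $0$, write
\[
\Phi(w,s):=D_g(a+s_1u_1+s_2u_2,a)=\sum_\alpha b_\alpha(w)s^\alpha .
\]
The ring of analytic germs in $w$ is Noetherian. So for some $k\ge2$, the
$b_\alpha$ with $|\alpha|\le k$ generate the ideal of all $b_\alpha$. By
Krull's intersection theorem,
$\Phi=\sum_{|\alpha|\le k}b_\alpha(w)\Phi_\alpha(w,s)$ with analytic germs
$\Phi_\alpha$. Thus, near $0$, the $s$-derivatives of $\Phi$ of order at
most $k+1$ are $\lesssim b(w):=\max_{|\alpha|\le k}|b_\alpha(w)|$ in
absolute value. Taylor's formula gives
\[
\max_{s\in\delta T}|\Phi(w,s)|\ge(C^{-1}\delta^k-C\delta^{k+1})\,b(w)
\]
for small $\delta>0$. Fix $\delta$ so that the factor is positive, and take
$u_1=(x-a)/\delta$, $u_2=(y-a)/\delta$. Then $G(s)=\Phi(w,\delta s)$ and
the claim follows.
\end{proof}

\begin{proposition}\label{pr:corner}
Let $g_1,\ldots,g_l$ be analytic and semialgebraic near $0$, with
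$g_j(0)=0$. Assume $\hat g:=\max_jg_j$ is convex near $0$. Assume also that,
for each $j$, either $\nabla g_j(0)\notin\conv\{\nabla g_i(0):i\ne j\}$ or
$g_j$ is convex near $0$. Then the epigraph of $\hat g$ over every
sufficiently small closed ball $W$ about $0$ is SDr.
\end{proposition}

\begin{proof}
Fix $j$ and put $g:=g_j$, $D:=D_g$, $h:=\hat g-g\ge0$ and
$\Omega:=\{h=0\}$. As $j$ varies, the sets $\Omega$ cover $W$. By
Lemma~\ref{lm:lift}(ii), it is enough to show that
\begin{equation}\label{eq:corner}
\hat g(x)-g(y)-\nabla g(y)^T(x-y)=h(x)+D(x,y)
\end{equation}
is SOS on $W\times(\Omega\cap W)$. This kernel is nonnegative, because the
smooth function $g$ touches the convex function $\hat g$ from below at $y$.

Suppose the first alternative holds. By separation, there is a vector $e$
with $\nabla(g-g_i)^Te\ge1$ near $0$ for all $i\ne j$. For $x$ near $0$, the
point $x^*:=x+h(x)e$ lies in $\Omega$, and $x^*+se$ lies in its interior
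for small $s>0$. Hence $\nabla^2g(x^*)\succeq0$, and so
\begin{equation}\label{eq:almost}
\nabla^2g(x)\succeq-C\,h(x)\,I\qquad\text{near }0.
\end{equation}

Let $W_r$ be the closed ball of small radius $r$, and let
$a,x,y\in\Omega\cap W_r$. Put $\mu:=\max\{D(x,a),D(y,a)\}$ and
$M:=\max_T|G|\ge\mu$. The function $h+D(\cdot,a)$ is convex, so it is at
most $\mu$ on $\conv\{a,x,y\}$. Therefore $G\le\mu$ on $T$, and $h\le2M$ on
$\conv\{a,x,y\}$. By \eqref{eq:almost}, $\nabla^2G\succeq-C_1r^2MI$ on $T$.
Since $G$ and $\nabla G$ vanish at $0$, we get $G\ge-M/2$ for small $r$.
Together with $G\le\mu$, this forces $M=\mu$.

Now Lemma~\ref{lm:bautin} gives \eqref{eq:B1}. The bound $h\le2\mu$, used
with $a=y$, gives $h\le2D(x,y)$ on the segment $[y,x]$. So
\eqref{eq:almost} gives \eqref{eq:B2}. By Lemma~\ref{lm:breg}, $D$ is SOS
on $(\Omega\cap W_r)^2$.

Choose $W\subseteq W_r$ so small that $x^*\in W_r$ and
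$|D(x,y)-D(x^*,y)|\le h(x)/2$ for $x,y\in W$. This is possible because
$\|x-x^*\|=h(x)\|e\|$ and $\nabla_xD(x,y)=\nabla g(x)-\nabla g(y)$ is small.
The kernel \eqref{eq:corner} equals
\[
D(x^*,y)+\big[h(x)+D(x,y)-D(x^*,y)\big].
\]
The first term is SOS. The bracket vanishes where $h(x)=0$. Elsewhere it is
$h(x)$ times a kernel with values in $[\frac12,\frac32]$, so it is SOS by
Theorem~\ref{th:sos}.

Finally, suppose $g$ is convex near $0$. The argument above, applied to the
single function $g$, shows that $D$ is SOS on $W\times W$. Since $h(x)$ is
a square, \eqref{eq:corner} is SOS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
We first show that $K$ is SDr. In case (iii), apply
Proposition~\ref{pr:poly} to each $-c_j$ on $\re^n$.

In case (i), let $u\in\partial K$ and $u^0\in\inte(K)$. For an active $j$,
the nonconstant affine function $\nabla c_j(u)^T(x-u)$ is nonnegative on
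$K$, so it is positive at $u^0$. Take affine coordinates
$(\tilde x,z)\in\re^{n-1}\times\re$ with $u=(0,0)$ and $u^0=(0,1)$. By the
implicit function theorem, near $u$ each active constraint reads
$z\ge g_j(\tilde x)$, with $g_j$ analytic and semialgebraic. The function
$\max_jg_j$ is convex near $0$ because $K$ is convex. In these coordinates
$\nabla c_j(u)$ is a positive multiple of $(-\nabla g_j(0),1)$. So (CQ)
gives the hypothesis of Proposition~\ref{pr:corner}, and $u$ has a
neighborhood $W\times[-\delta,\delta]$ whose intersection with $K$ is SDr.
We conclude as in \cite{HN09}: finitely many of these intersections cover
$\partial K$, and $K$ is the convex hull of their union.

By Proposition~\ref{pr:poly}, the epigraph $E_i$ of $f_i$ over $K$ is SDr.
Hence so are
\[
\cU=\{v:\ \exists\,x\ \text{with}\ (x,v_i)\in E_i\ \text{for all } i\},
\qquad \inte(\cU)=\cU+\inte(\re^m_+).
\]
The set $\cU$ is convex with nonempty interior, so it has the same boundary
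as $\cl(\inte(\cU))$.
\end{proof}

\begin{example}
Let $q(x_2,\ldots,x_{n-1})\ge0$ be a convex form that is not a sum of
squares \cite{Ble}, and put $s:=x_1+q$. Consider the objectives
$f_i=x_i+x_n^3$ $(i=1,\ldots,n)$ and the constraints
\[
c_1=x_n\ge0,\qquad c_2=x_n-s-s^3\ge0,\qquad c_3=1-\|x\|^2\ge0 .
\]
The set $K$ is convex, since $\max(0,s+s^3)$ is convex and nondecreasing in
$s$. The objectives are convex on $K$ but not on $\re^n$. At the origin,
$K$ has a corner, the surface $c_2=0$ has zero curvature, and $\{c_2\ge0\}$
is not locally convex. Condition (CQ) is clear for $c_1,c_3$, and for $c_2$
where $s>0$. Where $s=0$, the first entry of $\nabla c_2$ is $-1$, while
those of $\nabla c_1$ and $\nabla c_3$ are $0$ and $2q\ge0$. So (CQ) holds
and $\cU$ is SDr.
\end{example}

We make two remarks on the hypotheses.
\begin{itemize}
\item For a convex $K$, condition (ii) is necessary and sufficient for
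$\cU$ to be SDr for all polynomial objectives convex on $K$. Indeed, for
$f=(x,-x)$ we have $K=\{x:(x,-x)\in\cU\}$.

\item According to the preprint \cite{OAI}, some closed hyperbolicity cone
$\{\partial_e^kh\ge0,\ 0\le k<\deg h\}$ is not SDr. Granting this, neither
(CQ) nor compactness can simply be deleted from (i). For (CQ), intersect the
cone with the unit ball. For compactness, replace $h\ge0$ by $h\ge1$; then
no other constraint is ever active, and $\nabla h\ne0$ on $K$. In both cases
$K$ is convex and its closed conic hull is the given cone.
\end{itemize}

\section{Arbitrary polynomials}\label{sc:general}

We now drop all convexity, compactness and regularity assumptions. If
$\cU=\re^m$, there are no WPVs, so we assume $\partial\cU\ne\emptyset$.

\begin{theorem}\label{th:general}
For every $\eps\in(0,1)$, the following hold.
\begin{itemize}
\item[(i)] The function
$\varphi(v):=\dist(v,\conv(\cU))^2+\eps\|v\|^2$ is SDr. Put
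$w(v):=\eps v-\frac12\nabla\varphi(v)$. The boundary points of
$\cl(\conv(\cU))$ are exactly the points $v+w(v)$ with $w(v)\ne0$, and
$w(v)\ge0$ is the normal of a supporting hyperplane there.

\item[(ii)] There is an S\/Dr set $Z\subseteq\re^m\times\re$ such that, for
all $v\in\re^m$,
\begin{equation}\label{eq:dist}
(1-\eps)\dist(v,\partial\cU)^2\le
\inf_{(u,s)\in Z}\big(s-2v^Tu+\|v\|^2\big)\le\dist(v,\partial\cU)^2 .
\end{equation}
A vector $v\in f(K)$ is a WPV if and only if $(v,\|v\|^2)$ lies on the
boundary of $Z$.
\end{itemize}
For $\eps=0$, both statements fail for some MOP whose feasible set is a
disk.
\end{theorem}

\begin{proof}
(i) Let $P$ be the metric projection onto $\cl(\conv(\cU))$. The squared
distance to this set is convex and semialgebraic. Its gradient $2(v-P(v))$
is $2$-Lipschitz. Hence
\[
\eps\|u-v\|^2\le D_\varphi(u,v)\le(1+\eps)\|u-v\|^2 .
\]
By Theorem~\ref{th:sos} and Lemma~\ref{lm:lift}(ii), $\varphi$ is SDr. We
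have $w(v)=P(v)-v$, which is an inner normal at $P(v)$. It is nonnegative
since $\cU+\re^m_+=\cU$. Conversely, a boundary point $u$ with inner normal
$w\ne0$ is obtained from $v=u-w$.

(ii) On $\partial\cU\times\re^m$, consider the kernel
\[
\theta(u,v):=\|u\|^2-2v^Tu+\|v\|^2-(1-\eps)\dist(v,\partial\cU)^2 .
\]
It lies between $\eps\|u-v\|^2$ and $\|u-v\|^2$, so it is SOS by
Theorem~\ref{th:sos}. Lemma~\ref{lm:lift}(i) gives an SDr set $Z$ that
contains $(u,\|u\|^2)$ for all $u\in\partial\cU$ and satisfies
\eqref{eq:dist}. Taking $v=u$ shows that
$s-\|u\|^2\ge(1-\eps)\dist(u,\partial\cU)^2$ on $\cl(Z)$. Therefore
$(v,\|v\|^2)\in\partial Z$ if and only if $v\in\partial\cU$.

For the last statement, let $K$ be a disk. Scheiderer \cite{Sch18b} proved
that every semialgebraic set of dimension at least two has a polynomial
image whose closed convex hull is not SDr. Let $\psi(K)$ be such an image
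and put $f=(\psi,-\psi)$. Then $\conv(\cU)$ is closed, and it is not SDr
because $\conv(\psi(K))=\{a:(a,-a)\in\conv(\cU)\}$. So (i) fails for
$\eps=0$.

Suppose an SDr set $Z$ satisfies \eqref{eq:dist} with $\eps=0$. Add the ray
$\{0\}\times\re_+$ to $Z$ and to $\conv\{(u,\|u\|^2):u\in\partial\cU\}$, and
take closures. The results are epigraphs of closed proper convex functions
with the same conjugate, so they are equal. By projection,
$\cl(\conv(\partial\cU))$ is SDr. Every line with direction $e_1-e_2$ meets
$\cU$ in a compact set, so $\conv(\partial\cU)=\conv(\cU)$. This is a
contradiction.
\end{proof}

The proof of (i) shows more generally that every strongly convex
semialgebraic function on $\re^m$ with Lipschitz gradient is SDr, whatever
the algebraic singularities of its graph. The point of \eqref{eq:dist} is
that the error is relative and $Z$ does not depend on $v$, which may
approach a singular point of $\partial\cU$ or tend to infinity. The same
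proof gives \eqref{eq:dist} with $\partial\cU$ replaced by any nonempty
semialgebraic set, such as the Pareto front.

\section{Conclusions and discussions}\label{sc:con}

We have extended the semidefinite representation of weakly Pareto values
from SOS-convex polynomials to convex problems described by nonconvex
polynomials. For arbitrary polynomials, we have given representations that
involve a parameter $\eps>0$, and shown that it cannot be removed.

Condition (CQ) excludes certain tangencies between constraints. Our proof
uses it to obtain \eqref{eq:almost}.

\begin{question}
Does Theorem~\ref{th:convex}(i) hold if the active gradients are only
assumed to be nonzero?
\end{question}

The proof of Theorem~\ref{th:sos} relies on the compactness theorem.

\begin{question}
How large must the representations be, in terms of $n$, $m$, $\eps$ and the
number and degrees of the polynomials?
\end{question}

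\appendix

\section{Sums of squares for metric kernels}\label{sc:app}

We prove Theorem~\ref{th:sos} over every real closed field $F\supseteq\re$.
Sets, functions and kernels are then defined over $F$, but \emph{all
comparison constants are real}. The proof is by induction on $\dim p(X)$.
Each step finds a Lipschitz coordinate $t$, adjoins it to the base field,
and lifts a sum of squares from the larger base field to the smaller one.

Passing from kernels to tensors is the tensor evaluation method of
Scheiderer \cite{Sch21}, which was applied to positively curved sets in
\cite{Sch25}. Subsection~\ref{ss:tensor} adapts it to a general base field.
Hahn fields were used in the study of SDr sets in \cite{BKT}.

\subsection{Kernels and tensors}\label{ss:tensor}
All real closed fields below contain $\re$. For such a field $R$, let $B$ be
the ring of elements bounded by a real number, and $\fm$ the ideal of
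infinitesimals. Let $\st:B\to\re$ be the standard part, and $\val$ the
valuation with ring $B$.

For an ordered $\Q$-vector space $\Gamma$, the Hahn field $\re((\Gamma))$
consists of the real series $\sum a_\gamma\omega^\gamma$ with well-ordered
support. It is real closed and has no proper immediate extension. The
elements $\omega^\gamma$ are its \emph{monomials}.

\begin{lemma}\label{lm:hahn}
Every real closed extension $R$ of $F=\re((\Lambda))$ embeds over $F$ in a
Hahn field $\re((\Gamma))$ with $\Gamma\supseteq\Lambda$. A given $t>0$ with
$\val(t)\notin\Lambda$ can be sent to a monomial.
\end{lemma}

\begin{proof}
Put $\Gamma:=\val(R^\times)$. The map $\val:R_{>0}\to\Gamma$ is a surjection
of $\Q$-vector spaces. Choose a linear section whose image contains $t$ and
the monomials of $F$. The valued field generated by $F$ and this image is
isomorphic to the subfield of $\re((\Gamma))$ generated by $F$ and the
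monomials. Both $R$ and $\re((\Gamma))$ are immediate extensions of it. In
residue characteristic zero, the maximal immediate extension is unique up
to isomorphism \cite{Kap}. This gives the embedding.
\end{proof}

Let $F\subseteq R$ be real closed and $\cA:=R\otimes_FR$. We write $a$ for
$a\otimes1$ and $a'$ for $1\otimes a$; primes never denote derivatives. Let
$\Sigma$ be the set of sums of squares in $\cA$. An \emph{evaluation} is an
$F$-algebra homomorphism from $\cA$ to a real closed extension of $F$, that
is, a pair of $F$-embeddings of $R$. A relation holds \emph{pointwise} if it
holds under all evaluations, with the same constants.

Denote by $X_R$ the extension of a semialgebraic set $X$ to $R$. For a kernel
$\theta=\sum a_i(x)b_i(y)$ and $(\xi,\eta)\in X_R\times Y_R$, put
\[
\theta[\xi,\eta]:=\sum a_i(\xi)\,b_i(\eta)'\in\cA .
\]
This is a well-defined ring homomorphism in $\theta$, since the kernels form
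the tensor product of the rings of semialgebraic functions on $X$ and $Y$.
A \emph{rectangle around} $(\xi,\eta)$ is a product
$X_0\times Y_0\subseteq X\times Y$ of semialgebraic sets over $F$ whose
extension contains $(\xi,\eta)$. These rectangles depend only on the types
of $\xi$ and of $\eta$ over $F$.

\begin{lemma}\label{lm:dict}
Let $\theta$ be a kernel on $X\times Y$ over $F$.
\begin{itemize}
\item[(i)] $\theta[\xi,\eta]\ge0$ pointwise if and only if $\theta\ge0$ on a
rectangle around $(\xi,\eta)$.
\item[(ii)] $\theta[\xi,\eta]\in\Sigma$ if and only if $\theta$ is SOS on a
rectangle around $(\xi,\eta)$.
\item[(iii)] If $\theta$ is SOS on a rectangle around each pair
$(\xi,\eta)$, for each $R$, then $\theta$ is SOS.
\item[(iv)] If $|\theta|\le C$, then $\theta=\sum a_i(x)b_i(y)$ with
$|a_i|\le C$ and $|b_i|\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
The ``if'' parts of (i) and (ii) follow from Tarski's transfer principle
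and the homomorphism property.

(i) Suppose there is no such rectangle. By compactness, some real closed
field contains $\xi^*,\eta^*$ of the same types as $\xi,\eta$, with
$\theta(\xi^*,\eta^*)<0$. By amalgamation, $\xi\mapsto\xi^*$ and
$\eta\mapsto\eta^*$ extend to embeddings of $R$ in a larger real closed
field. This evaluation makes $\theta[\xi,\eta]$ negative.

(ii) An identity
$\sum_ia_i(\xi)b_i(\eta)'=\sum_l(\sum_j\alpha_{lj}\beta_{lj}')^2$ follows
from the $F$-linear relations among the elements
$a_i(\xi),\alpha_{lj}\alpha_{lk}$ and those among the elements
$b_i(\eta),\beta_{lj}\beta_{lk}$. Let $X_0$ be the set of $x$ for which the
first relations, with $a_i(x)$ in place of $a_i(\xi)$, have a solution
$\alpha$ in $F$. Define $Y_0$ likewise. This is a rectangle around
$(\xi,\eta)$, and semialgebraic choices of solutions give the required
identity on it.

(iii) By compactness, finitely many such rectangles cover $X\times Y$.
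Refine them to partitions of $X$ and $Y$.

(iv) Write $\theta=a(x)^Tb(y)$ with vectors of minimal length $k$. Then
$a(X)$ and $b(Y)$ span $F^k$, so $b(Y)$ is bounded over $F$. Choose
$y_1,\ldots,y_k$ for which $|\det(b(y_1),\ldots,b(y_k))|$ is at least half
its supremum. By Cramer's rule, $b(y)=\sum\beta_i(y)b(y_i)$ with
$|\beta_i|\le2$. So $\theta=\sum\theta(x,y_i)\beta_i(y)$.
\end{proof}

Let $\cO\subseteq\cA$ be the ring generated by $B$ and $B'$, and let $\fn$
be its ideal generated by $\fm$ and $\fm'$. Then $\cO=\re\oplus\fn$. The
real component $\st(o)$ of $o\in\cO$ is its standard part under every
evaluation. As in \cite[Proposition~3.5]{Sch21},
\begin{equation}\label{eq:arch}
o\in\cO,\quad\st(o)>0\quad\Longrightarrow\quad o\in\Sigma .
\end{equation}
Indeed, for $a\in\fm$, $b\in B$, real $\eps>0$ and a large real $M$, each
term on the right of
\[
2\eps+2ab'=(Ma+b'/M)^2+(\eps-M^2a^2)+(\eps-b'^2/M^2)
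\]
is a square.

Every element of $\cA$ has the form $\theta[\xi,\eta]$ for the kernel
$x^Ty$. So Lemma~\ref{lm:dict}(i),(iv) show that pointwise bounded elements
lie in $\cO$, and that pointwise zero elements are zero. With
\eqref{eq:arch}, we obtain
\begin{equation}\label{eq:pure}
\theta\asymp ab'\ \text{pointwise, with } a,b\in R_{\ge0}
\quad\Longrightarrow\quad\theta\in\Sigma .
\end{equation}

\subsection{Lifting sums of squares}
In this subsection, $F=\re((\Lambda))\subseteq R=\re((\Gamma))$, and $t$ is
a monomial with $\val(t)\notin\Lambda$. Let $F_1\subseteq R$ be the real
closure of $F(t)$, and put $\cA_1:=R\otimes_{F_1}R$. The quotient map
$\cA\to\cA_1$ is denoted by a bar. Put $\Delta:=(t-t')^2$.

\begin{proposition}\label{pr:lift}
Let $\theta\in\cA$ satisfy $c\Delta\le\theta\le C(t^2+t'^2)$ pointwise, with
real $c,C>0$. Suppose every element of $\cA_1$ that is pointwise comparable
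to $\bar\theta$ is a sum of squares in $\cA_1$. Then $\theta\in\Sigma$.
\end{proposition}

The proof needs some notation and three lemmas. A $\Q$-linear map
$\chi:\Gamma\to\Q$ vanishing on $\Lambda$ and a real $\lambda>0$ define the
$F$-automorphism
\[
\sigma_{\chi,\lambda}\Big(\sum a_\gamma\omega^\gamma\Big):=
\sum\lambda^{\chi(\gamma)}a_\gamma\omega^\gamma .
\]
Fix such a map $\chi_0$ with $\chi_0(\val t)=1$, and put
$\partial(\sum a_\gamma\omega^\gamma):=\sum\chi_0(\gamma)a_\gamma\omega^\gamma$.
This is an $F$-derivation with $\partial t=t$, $\partial B\subseteq\fm$ and
$\partial F_1\subseteq F_1$. It acts on $\cA$ through the left factor, and
$\partial\cO\subseteq\fn$.

For $j=1,2$, let $P_j$ be the real span of the elements
$t^\alpha t'^{j-\alpha}$ with $\alpha\in\Q\cap[0,j]$. For $G\in P_j$, let
$G(\lambda)$ be the function obtained by setting $(t,t')=(\lambda,1)$. Dots
denote derivatives in $\lambda$. Nonnegative binary forms are sums of
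squares. Applying this in the variables $t^{1/2N},t'^{1/2N}$, for a common
denominator $N$, gives
\begin{equation}\label{eq:binary}
G\in P_2,\quad G(\lambda)\ge0\ \text{ for all }\lambda>0
\quad\Longrightarrow\quad G\in\Sigma .
\end{equation}
Let $\cO P_j$ be the $\cO$-module generated by $P_j$. Each
$\theta\in\cO P_j$ lies in $G+\fn P_j$ for some $G\in P_j$. The evaluation
$(\sigma_{\chi_0,\lambda},\mathrm{id})$ sends $\theta$ into
$t^j(G(\lambda)+\fm)$. So $G$ is unique, and we call it the \emph{leading
form} of $\theta$.

\begin{lemma}\label{lm:newton}
If $|\theta|\le C(t^2+t'^2)$ pointwise, then $\theta\in\cO P_2$.
\end{lemma}

\begin{proof}
Every finite-dimensional $F$-subspace of $R$ has a basis whose valuations
are distinct modulo $\Lambda$. To see this, pick $a\ne0$ in it. Keeping only
the terms with exponents in $\val(a)+\Lambda$ is an $F$-linear map of rank
one, and we continue in its kernel.

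Write $\theta=\sum\kappa_{ij}a_ib_j'$ in two such bases, with
$\kappa_{ij}\in F$. Choose $\chi$ injective on the $\val(a_i)$ and on the
$\val(b_j)$, and put $\sigma:=\sigma_{\chi,2}$. Fix an evaluation, and let
$M$ be the largest absolute value of a term $\kappa_{ij}a_ib_j'$ under it.
Suppose $M$ is infinitely larger than $t^2+t'^2$. Composing the evaluation
with $\sigma^k\otimes\sigma^l$ changes $t,t'$ only by real factors. So the
hypothesis gives
\[
\sum_{i,j}\st(\kappa_{ij}a_ib_j'/M)\,2^{k\chi(\val a_i)+l\chi(\val b_j)}=0
\qquad(k,l\ge0).
\]
By Vandermonde's determinant, all these standard parts vanish. This
contradicts the choice of $M$.

It remains to treat one term $ab'\ne0$ that is never infinitely larger than
$t^2+t'^2$. In
$\tilde\Gamma:=(\Gamma\oplus\Gamma)/\{(\gamma,-\gamma):\gamma\in\Lambda\}$,
the image $Q$ of $\Gamma_{\ge0}\oplus\Gamma_{\ge0}$ is a pointed cone. Put
\[
\gamma_1:=(2\val t-\val a,\,-\val b),\qquad
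\gamma_2:=(-\val a,\,2\val t-\val b).
\]
Suppose no rational convex combination of $\gamma_1,\gamma_2$ lies in $-Q$.
Then $Q+\Q_+\gamma_1+\Q_+\gamma_2$ is pointed, and it extends to a total
order with $\gamma_1,\gamma_2>0$. The two embeddings
$R\to\re((\tilde\Gamma))$ form an evaluation in which $ab'$ is infinitely
larger than $t^2+t'^2$, a contradiction.

Hence there are $\alpha\in\Q\cap[0,2]$ and $\gamma\in\Lambda$ with
$\val a\ge\alpha\val t+\gamma$ and $\val b\ge(2-\alpha)\val t-\gamma$.
Moving $\omega^\gamma$ across the tensor sign gives
$ab'\in t^\alpha t'^{2-\alpha}\cO$.
\end{proof}

Next we introduce the sets
\begin{align*}
\cB&:=\{\theta:\ C\Delta\pm\theta\in\Sigma\ \text{for some real } C>0\},\\
\cN&:=\{\theta:\ \eps\Delta\pm\theta\in\Sigma\ \text{for all real }\eps>0\},
\qquad\cS:=\{e\in\cA:\ e^2\in\cN\}.
\end{align*}
They have the following properties.
\begin{itemize}
\item[(a)] $\cB$ and $\cN$ are $\cO$-modules, and $\fn\cB\subseteq\cN$. For
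$o\in\cO$ and real $M>|\st o|$, this follows from \eqref{eq:arch} and
\[
(M+o)(C\Delta+\theta)+(M-o)(C\Delta-\theta)=2MC\Delta+2o\theta .
\]
\item[(b)] If $G\in P_2$ and $G(1)=\dot G(1)=0$, then $G\in\cB$, by
\eqref{eq:binary}.
\item[(c)] If $e\in\cS$ and $g^2\in\cB$, then $eg\in\cN$, since
$Me^2+g^2/M\pm2eg\in\Sigma$ for real $M>0$. Hence $\cS$ is an $\cO$-module.
\item[(d)] If $oe\in\cS$, where $o\in\cO$ and $\st o\neq0$, then $e\in\cS$.
Indeed, $o^2-\eps\in\Sigma$ for some real $\eps>0$.
\end{itemize}
Call $\theta\in\cA$ \emph{flat} if $\bar\theta=\overline{\partial\theta}=0$.

\begin{lemma}\label{lm:flat}
If $\theta\in\cO P_2$ is flat with leading form $G$, then $G\in\cB$ and
$\theta-G\in\cN$.
\end{lemma}

\begin{proof}
The leading form of $\partial\theta$ is $\lambda\dot G(\lambda)$. So the
multiplication map $\cA_1\to R$ shows that $G(1)=\dot G(1)=0$, and
$G\in\cB$. For $a\in F_1$, put
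\[
\delta a:=a-a',\qquad \rho(a):=\delta a-(\partial a)'\,(t-t')/t' .
\]
Then
\begin{equation}\label{eq:prod}
\delta(ab)=a\,\delta b+b'\,\delta a,\qquad
\rho(ab)=a'\rho(b)+b'\rho(a)+\delta a\,\delta b .
\end{equation}

\emph{Step 1. For all $b\in B_1:=B\cap F_1$, we have $t'\delta b\in\cS$ and
$t'^2\rho(b)\in\cN$.}
By \eqref{eq:prod}, the elements of $B_1$ with both properties form a ring
$\cG$. It contains $B\cap F$.

Let $b=\kappa t^\beta\in B_1$, with $\kappa\in F_{>0}$ and $0\ne\beta\in\Q$.
Then $b\in\fm$, since $\val b\notin\Lambda$. Write $\beta=k/N$ with $N>0$,
and put $r:=(t/t')^{1/N}$. For integers $i$ between $0$ and $k$, we have
$b'r^i=b^{i/k}b'^{\,1-i/k}\in\fn$. The Laurent polynomials
\[
\frac{r^k-1}{r-1},\qquad\frac{r^k-1-k(r-1)}{(r-1)^2}
\]
involve only such powers $r^i$. Hence $t'\delta b\in\fn\,t'(r-1)$, and
\[
t'^2\rho(b)=b't'^2\big(r^k-1-k(r-1)\big)
-\beta b't'^2\big(r^N-1-N(r-1)\big)\in\fn\cB
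\]
by (b). Since $t'^2(r-1)^2\in\cB$, property (a) gives $b\in\cG$.

Now let $y\in B_1$ satisfy $\sum p_iy^i=0$, where $p_i\in\cG$ and
$u:=\sum ip_iy^{i-1}$ is a unit of $B_1$. We claim $y\in\cG$. Applying
$\delta$ gives $o\,\delta y=-\sum y^i\delta p_i$, with $o\in\cO$ and
$\st o=\st u\neq0$. So $t'\delta y\in\cS$ by (d). By \eqref{eq:prod} and
(c), the map $b\mapsto t'^2\rho(b)$ is then a derivation from $\cG[y]$ to
$\cA/\cN$, where $b$ acts by $b'$. It vanishes on $\cG$. Thus
$u't'^2\rho(y)\in\cN$, which proves the claim.

Every element of $B\cap F(t^\Q)$ is a quotient of two sums of terms
$\kappa t^\beta\in B$, with a unit as denominator. This is because terms
with distinct $\beta$ have distinct valuations. The claim therefore shows
that $\cG$ is a henselian local ring containing $B\cap F(t^\Q)$. The field
$F(t^\Q)$ has residue field $\re$ and divisible value group. So its
henselization is real closed \cite[Theorem~4.3.7]{EP} and equals $F_1$.
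Hence $B_1$ is the henselization of $B\cap F(t^\Q)$, and $\cG=B_1$.

Exchanging the two factors of $\cA$ gives $t\,\delta b\in\cS$ as well. For
$H\in P_1$, we have $C(t^2+t'^2)-H^2\in\Sigma$ for some $C$. So
$H\delta b\in\cS$ for all $H\in P_1$ and $b\in B_1$.

\emph{Step 2. The lemma holds if $\theta$ is a sum of terms $ab'E$, with
$a,b\in B_1$ and $E=t^\alpha t'^{2-\alpha}\in P_2$.}
Extend $\rho$ to $F_1\otimes_FF_1$ by $\rho(ab'):=b'\rho(a)$. On this ring
the bar takes values in $F_1$, and
\[
\rho(\theta)=\theta-(\bar\theta)'-(\overline{\partial\theta})'\,(t-t')/t' .
\]
So $\rho$ fixes the flat elements $\theta$ and $G$. With
$H:=t^{\alpha/2}t'^{1-\alpha/2}$, formula \eqref{eq:prod} gives
\[
\rho(aE)=a'\rho(E)+t'^2\rho(a)+(H-t')\,(H+t')\delta a .
\]
The last two terms lie in $\cN$, by Step~1, (b) and (c). Also
$\rho(E)\in\cB$ by (b). Hence $\rho(ab'E)\equiv\st(ab)\rho(E)$ modulo $\cN$.
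Summing gives $\theta=\rho(\theta)\equiv\rho(G)=G$.

\emph{Step 3. The general case.}
The finitely many elements of $B$ in an expression for $\theta$ generate a
torsion-free module over the valuation ring $B_1$. This module is free, and
a basis $u_1,\ldots,u_k\in B$ is linearly independent over $F_1$. Write
$\theta=\sum\theta_{ij}u_iu_j'$, with $\theta_{ij}$ of the form in Step~2.
The elements $u_i\otimes u_j\in\cA_1$ are linearly independent over $F_1$.
So $\bar\theta=0$ gives $\bar\theta_{ij}=0$, and then
$\overline{\partial\theta}=0$ gives $\overline{\partial\theta_{ij}}=0$. By
Step~2, $\theta_{ij}$ is congruent modulo $\cN$ to its leading form
$G_{ij}\in\cB$. By (a), $\theta\equiv\sum\st(u_iu_j)G_{ij}=G$.
\end{proof}

\begin{lemma}\label{lm:peak}
Let $G\in P_2$ satisfy $G(1)=0$ and $G(\lambda)\ge c(\lambda-1)^2$, and let
$0<\mu<\ddot G(1)/2$. There are $\Psi\in P_1$ and a real $\eps>0$ with
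$\Psi(1)=0$, $\dot\Psi(1)=1$ and $G-\mu\Psi^2-\eps\Delta\in\Sigma$.
\end{lemma}

\begin{proof}
Put $\psi_z(\lambda):=(\lambda^z-\lambda^{1/2})/(\lambda-1)$. The map
$z\mapsto\psi_z$ is holomorphic from the strip $0<\operatorname{Re}z<1$ to
the Banach space of bounded continuous functions on $(0,\infty)$. By the
Hahn--Banach theorem and the identity theorem, the closed span of the
$\psi_z$ with $z\in\Q\cap(0,1)$ contains every $\psi_z$. Taking the
imaginary part at $z=\frac12+i\beta$, we see that their closed real span
contains
\[
\psi^\beta(\lambda):=
\frac{\sqrt\lambda\,\sin(\beta\log\lambda)}{\beta(\lambda-1)} .
\]
We have $\psi^\beta(1)=1$ and $|\psi^\beta|\le1$. As $\beta\to\infty$,
$\psi^\beta\to0$ uniformly outside each neighborhood of $1$.

The continuous function $W:=G/(\lambda-1)^2$ has $W\ge c$ and $W(1)>\mu$.
So $\inf(W-\mu(\psi^\beta)^2)>0$ for large $\beta$. The same holds for a
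nearby finite real combination $\psi$ of the $\psi_z$ with rational $z$,
scaled so that $\psi(1)=1$. Take $\Psi(\lambda)=(\lambda-1)\psi(\lambda)$
and use \eqref{eq:binary}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lift}]
By Lemma~\ref{lm:newton}, $\theta\in\cO P_2$. Its leading form satisfies
$G(\lambda)\ge c(\lambda-1)^2$.

If $G(1)>0$, then $G-\eps(t^2+t'^2)\in\Sigma$ for some $\eps>0$. The
identity in (a), with $t^2+t'^2$ in place of $\Delta$, gives
$\eps(t^2+t'^2)+\fn P_2\subseteq\Sigma$. So $\theta\in\Sigma$.

Now suppose $G(1)=0$. Then $\dot G(1)=0$ and $\kappa:=\ddot G(1)/2\ge c$.
Put $g:=\overline{\partial\theta}/(2t)\in\cA_1$. We first prove the
Glaeser-type inequality
\begin{equation}\label{eq:glaeser}
g^2\le(\kappa-c/2)\,\bar\theta\qquad\text{pointwise on }\cA_1 .
\end{equation}
Fix an evaluation of $\cA_1$. By Lemma~\ref{lm:hahn}, we may assume that its
target is a Hahn field over $R$ and that its left embedding is the
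inclusion. Let $\iota$ be its right embedding. For an infinitesimal $h$ in
the target, the series $\sigma_h(a):=\sum_kh^k\partial^ka/k!$ is summable by
Neumann's lemma, since $\partial$ does not enlarge supports. It defines an
$F$-embedding of $R$. For $a\in B$,
\[
\sigma_h(t^\alpha a)=t^\alpha a+h\,\partial(t^\alpha a)
+h^2t^\alpha\big(\tfrac12\alpha^2\st(a)+\text{infinitesimal}\big).
\]
Evaluating $\theta-c\Delta\ge0$ at $(\sigma_h,\iota)$ therefore gives
\[
\bar\theta+2tgh+(\kappa-c/2)t^2h^2\ge0 .
\]
The value of $g/t$ is infinitesimal, because $\dot G(1)=0$. So we may take
$h=-g/((\kappa-c/2)t)$, and \eqref{eq:glaeser} follows.

Put $\mu:=\kappa-c/4$ and $g_0:=g/\sqrt\mu$. By \eqref{eq:glaeser},
$\bar\theta-g_0^2$ is pointwise comparable to $\bar\theta$. By hypothesis,
$\bar\theta=g_0^2+g_1^2+\cdots+g_k^2$ in $\cA_1$. Each $g_l/t$ is pointwise
bounded, and its standard part is zero because $G(1)=0$. So
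$g_l=t\bar\nu_l$ with $\nu_l\in\fn$. The elements
\[
h_l:=t'\nu_l-(t-t')\,\partial\nu_l\in\fn P_1
\]
satisfy $\bar h_l=g_l$ and $\overline{\partial h_l}=0$.

Take $\Psi$ and $\eps$ from Lemma~\ref{lm:peak}. Then $\bar\Psi=0$ and
$\overline{\partial\Psi}=t$. Consider
\[
\vartheta:=\theta-(h_0+\sqrt\mu\,\Psi)^2-h_1^2-\cdots-h_k^2\in\cO P_2 .
\]
We have $\bar\vartheta=0$ and
$\overline{\partial\vartheta}=2tg-2g_0\sqrt\mu\,t=0$, so $\vartheta$ is
flat. Its leading form is $G-\mu\Psi^2$. By Lemmas~\ref{lm:flat} and
\ref{lm:peak},
\[
\vartheta\in(G-\mu\Psi^2-\eps\Delta)+(\eps\Delta+\cN)\subseteq\Sigma .
\]
Hence $\theta\in\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sos}}
Let $\theta,d,p,q$ be as in the theorem, over the field $F$, with $X,Y$
nonempty. We omit $p,q$ from the arguments of functions on $S$. The next
lemma supplies the coordinate $t$.

\begin{lemma}\label{lm:center}
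Let $F=\re((\Lambda))\subseteq R=\re((\Gamma))$ and $\xi\in X_R$. There is a
semialgebraic function $L\ge0$ on $S$, defined over $F$, with
\begin{equation}\label{eq:L}
|L(z_1)-L(z_2)|\le d(z_1,z_2)\lesssim L(z_1)+L(z_2),
\end{equation}
such that $t:=L(\xi)$ satisfies one of the following:
\begin{itemize}
\item[(i)] $t>0$ and $\val(t)\notin\Lambda$;
\item[(ii)] there are $M\in F$ and a real $\eps>0$ with $t\le M$ and
$d(\xi,y)\ge\eps M$ for all $y\in Y_R$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $t=0$ is case (ii) with $M=0$. Suppose that, for some $F$-point
$y\in Y$, the distance $d(\xi,y)$ is zero or has valuation outside
$\Lambda$. Then $L:=d(\cdot,y)$ works.

Otherwise, $\theta(\xi,y)$ is positive with valuation in $\Lambda$ for all
$y\in Y$. Let $\pr:R\to F$ keep the terms with exponents in $\Lambda$. It is
$F$-linear, so $Q(y):=\pr(\theta(\xi,y))$ is a semialgebraic function over
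$F$. Moreover, $Q(y)/\theta(\xi,y)\in1+\fm$ for $y\in Y$. The triangle
inequality through $\xi$ gives
$d(y_1,y_2)\lesssim\sqrt{Q(y_1)}+\sqrt{Q(y_2)}$. Hence
\[
L(z):=\inf_{y\in Y}\big(\sqrt{Q(y)}+d(z,y)\big)
\]
satisfies \eqref{eq:L}.

It remains to prove (ii) when $t>0$ and $\val t\in\Lambda$. Choose $M\in F$
with $3M/4\le t\le M$. Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be the sets
where $M/2\le L\le2M$. By \eqref{eq:L} and Lemma~\ref{lm:dict}(iv),
$\theta=M^2\sum a_i(x)b_i(y)$ on $X_0\times Y_0$, with $a_i,b_i$ bounded by
real constants.

Suppose $y\in Y_R$ has $d(\xi,y)<\eps M$, for a real $\eps<1/4$. Then
$y\in(Y_0)_R$. By transfer, some $F$-point $y_0\in Y_0$ has
$|b_i(y_0)-\st b_i(y)|<\eps$ for all $i$. Comparing $\theta(\xi,y_0)$ with
$\theta(\xi,y)$ gives $\theta(\xi,y_0)\le C\eps M^2$, with $C$ independent
of $\eps$. On the other hand,
\[
\theta(\xi,y_0)\ge Q(y_0)/2\ge L(y_0)^2/2\ge M^2/8 .
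\]
So no such $y$ exists when $\eps$ is small.
\end{proof}

We now prove the theorem by induction on $k:=\dim p(X)$, for all real closed
base fields at once. Embed $F$ in a Hahn field, by Lemma~\ref{lm:hahn}. A
sum of squares decomposition over that field is given by finitely many
formulas with parameters, so by transfer one exists over $F$. We may
therefore assume $F=\re((\Lambda))$.

Let $(\xi,\eta)\in X_R\times Y_R$, and write $\theta$ also for
$\theta[\xi,\eta]$. By Lemma~\ref{lm:dict}(ii),(iii), it suffices to show
$\theta\in\Sigma$. In doing so, we may enlarge $R$ and replace $\eta$ by a
point of the same type. Take $R$ to be a Hahn field, take $L$ from
Lemma~\ref{lm:center}, and put $t:=L(\xi)$, $\tau:=L(\eta)$. By
\eqref{eq:L},
\begin{equation}\label{eq:ttau}
(t-\tau')^2\lesssim\theta\lesssim t^2+\tau'^2\qquad\text{pointwise.}
\end{equation}

The conditions in Lemma~\ref{lm:center}(ii) are semialgebraic in $\xi$, so
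they persist under all evaluations. In that case, they and \eqref{eq:ttau}
give $\theta\asymp(M+\tau')^2$ pointwise. Thus $\theta\in\Sigma$ by
\eqref{eq:pure}.

So assume $t>0$ and $\val t\notin\Lambda$. Then $t$ is transcendental over
$F$ and algebraic over $F(p(\xi))$. In particular, this case does not occur
for $k=0$.

If $t$ and $\tau$ have different types over $F$, some $r\in F$ satisfies
$t<r\le\tau$ or $\tau\le r<t$. Since $\val t\notin\Lambda$, we get
$t\le\tau'/2$ pointwise or $\tau'\le t/2$ pointwise. Then
$\theta\asymp\tau'^2$ or $\theta\asymp t^2$, and \eqref{eq:pure} applies.

If they have the same type, amalgamation lets us move $\eta$ by an
$F$-embedding so that $\tau=t$. By Lemma~\ref{lm:hahn}, we may again assume
that $R$ is a Hahn field, with $t$ a monomial. In view of \eqref{eq:ttau},
it remains to check the hypothesis on $\cA_1$ in Proposition~\ref{pr:lift}.

Let $\vartheta=\sum a_i\otimes b_i\in\cA_1$ be pointwise comparable to
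$\bar\theta$. Over $F_1$, it is the tensor of the kernel
$((x,u),(y,w))\mapsto u^Tw$ at the pair $((\xi,a),(\eta,b))$. By
Lemma~\ref{lm:dict}(i), this kernel is comparable to $d(p(x),q(y))^2$ on a
rectangle over $F_1$ around that pair. The point $p(\xi)$ has transcendence
degree at most $k-1$ over $F_1$. So we can shrink the rectangle until $p(x)$
ranges over a set of dimension at most $k-1$. By induction, the kernel is
SOS there, and $\vartheta$ is a sum of squares in $\cA_1$.

Proposition~\ref{pr:lift} now gives $\theta\in\Sigma$. This completes the
proof. \qed

\begin{thebibliography}{99}

\bibitem{Ble} G.~Blekherman, \emph{Convex forms that are not sums of
squares}, arXiv:0910.0656.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom, \emph{Spectrahedral
shadows and completely positive maps on real closed fields},
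arXiv:2206.06312.

\bibitem{BNW} J.~Bruna, A.~Nagel and S.~Wainger, \emph{Convex hypersurfaces
and Fourier transforms}, Ann. of Math. 127 (1988), 333--365.

\bibitem{EP} A.~J.~Engler and A.~Prestel, \emph{Valued Fields}, Springer,
2005.

\bibitem{FY} J.-P.~Fran\c{c}oise and Y.~Yomdin, \emph{Bernstein inequalities
and applications to analytic geometry and differential equations},
J. Funct. Anal. 146 (1997), 185--205.

\bibitem{GN} J.~Gouveia and T.~Netzer, \emph{Positive polynomials and
projections of spectrahedra}, SIAM J. Optim. 21 (2011), 960--976.

\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas, \emph{Lifts of
convex sets and cone factorizations}, Math. Oper. Res. 38 (2013), 248--264.

\bibitem{HN09} J.~W.~Helton and J.~Nie, \emph{Sufficient and necessary
conditions for semidefinite representability of convex hulls and sets},
SIAM J. Optim. 20 (2009), 759--791.

\bibitem{HN10} J.~W.~Helton and J.~Nie, \emph{Semidefinite representation of
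convex sets}, Math. Program. 122 (2010), 21--64.

\bibitem{Kap} I.~Kaplansky, \emph{Maximal fields with valuations}, Duke
Math. J. 9 (1942), 303--321.

\bibitem{Las} J.~B.~Lasserre, \emph{Convexity in semialgebraic geometry and
polynomial optimization}, SIAM J. Optim. 19 (2009), 1995--2014.

\bibitem{LSJ} J.~H.~Lee, N.~Sisarat and L.~Jiao, \emph{Multi-objective
convex polynomial optimization and semidefinite programming relaxations},
arXiv:1903.10137.

\bibitem{MHL} V.~Magron, D.~Henrion and J.~B.~Lasserre, \emph{Approximating
Pareto curves using semidefinite relaxations}, Oper. Res. Lett. 42 (2014),
432--437.

\bibitem{NS} T.~Netzer and R.~Sinn, \emph{A note on the convex hull of
finitely many projections of spectrahedra}, arXiv:0908.3386.

\bibitem{NY} J.~Nie and Z.~Yang, \emph{The multi-objective polynomial
optimization}, Math. Oper. Res. 49 (2024), no.~4; arXiv:2108.04336.

\bibitem{OAI} OpenAI, \emph{Hyperbolicity cones without semidefinite lifts},
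preprint, 2026, github.com/openai/math.

\bibitem{Sch18a} C.~Scheiderer, \emph{Semidefinite representation for convex
hulls of real algebraic curves}, SIAM J. Appl. Algebra Geom. 2 (2018),
1--25.

\bibitem{Sch18b} C.~Scheiderer, \emph{Spectrahedral shadows}, SIAM J. Appl.
Algebra Geom. 2 (2018), 26--44.

\bibitem{Sch21} C.~Scheiderer, \emph{Second-order cone representation for
convex sets in the plane}, SIAM J. Appl. Algebra Geom. 5 (2021), 114--139.

\bibitem{Sch25} C.~Scheiderer, \emph{Smooth hyperbolicity cones are
second-order cone representable}, arXiv:2509.17121.

\end{thebibliography}

\end{document}
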